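# Estimating Social Surplus in Sponsored Search Auctions Can Be Cheaper When the Website Talks Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the deterministic and randomized communication needed to estimate the optimal social surplus of a sponsored search auction to any relative error $\varepsilon\le 1/2$. There are $n$ slots, the tick size is $2^{-m}\le 1/n$, and the bidders pool their information for free. We also determine the trade-off between the two directions of communication whenever the bidders send at least as much as the website. For example, if $n\le 2^m\le n^{O(1)}$ and $1/n\le\varepsilon\le 1/\sqrt{\log n}$, the deterministic complexity is $D=\Theta(\log n/\sqrt\varepsilon)$ and the randomized complexity is $\Theta(D^{4/5})$. Randomness gives no asymptotic saving if the website stays silent.

**Keywords:** communication complexity, sponsored search auctions, rearrangement inequality, approximation, asymmetric communication

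**2012 ACM Classification:** Theory of computation → Communication complexity; Theory of computation → Computational pricing and auctions

## 1 Introduction

In a sponsored search auction (Edelman, Ostrovsky and Schwarz 2007), a website knows the click-through rates of its $n$ slots, and the advertisers know what a click is worth to them. By the Rearrangement Inequality (Hardy, Littlewood and Pólya 1934), the optimal social surplus is the inner product of these two lists after both are sorted. Evren (2023) studied deterministic protocols that compare this number with a threshold. When the tick size $2^{-m}$ is fine enough, they need about as much communication as sending all the bids.

That lower bound depends on the very last digit of the surplus. We ask what happens when the last digits do not matter: How much communication is needed to estimate the optimal surplus to relative error $\varepsilon$, and does it ever pay for the website to say something back?

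**Theorem 1.1** (Informal; see Theorem 3.1 and Corollary 3.2 for all $2^m\ge n$ and $\varepsilon\le1/2$). *Suppose that $n$ is large, $n\le 2^m\le n^{O(1)}$, and $1/n\le\varepsilon\le 1/2$.*

1. *The deterministic complexity is $D=\Theta(\log n/\sqrt\varepsilon)$, and one message from the bidders attains it. Randomized one-message protocols do no better.*
2. *If $\varepsilon\le 1/\sqrt{\log n}$, the randomized complexity is $\Theta(D^{4/5})$. If, in addition, the website may send only $t$ bits, where $1\le t\le cD^{4/5}$ for a small constant $c$, the bidders' optimal cost is $\Theta(D/t^{1/4})$.*
3. *If $\varepsilon$ is fixed, the randomized complexity is $\Theta(\log n/\log\log n)$.*

Three features of this answer stand out. First, sorting makes estimation cheap. For unsorted non-negative vectors, estimating the inner product within a constant factor solves set disjointness and takes $\Omega(n)$ bits. Second, neither interaction nor randomness helps on its own, but together they give a polynomial saving. Third, the value of feedback follows a fourth-root law in the range of part 2.

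### 1.1 Related Literature

We use the model of Evren (2023). Our deterministic lower bound is a stable form of that paper's idea of giving both parties the same list and exploiting the equality case of Cauchy–Schwarz. Nisan and Segal (2006) study the communication needed for approximately efficient allocations in general. In our setting the efficient allocation is found by sorting, and only its value is in question.

The closest result is due to Gopalan, Meka, Raghavendra, Singhal and Wigderson (2025). Two parties hold the laws of independent bounded random variables $\xi$ and $\zeta$ and estimate $\mathbb E|\xi-\zeta|$ to *additive* error $\varepsilon$. The optimal total randomized communication has order $\varepsilon^{-2/5}$. Since $\mathbb E\min\{\xi,\zeta\}$ is the inner product of two decreasing tail functions, this is the additive analogue of our problem, and the exponent $2/5$ is theirs. Additive bounds do not settle relative error, because the surplus may be spread over $\log n$ very different scales. We find the dependence on $n$ and $m$ at every accuracy. We also separate the two directions of communication, which refines their result for their own problem (Corollary 3.3).

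For a single message, the exponent $1/2$ is familiar from the metric entropy of convex functions (Bronshtein 1976) and from low-dimensional sketching (Andoni et al. 2020; Li, Lin and Woodruff 2023). A factor $\log n$ appears in entropy bounds for monotone vectors (Flammarion, Mao and Rigollet 2019). Our one-message protocol is in this tradition. Our feedback protocol uses multilevel Monte Carlo (Heinrich 1998; Giles 2008).

Our randomized lower bounds rest on two asymmetric relatives of the Gap-Hamming problem (Chakrabarti and Regev 2012). For the first, we borrow the idea of extracting nearly orthogonal vectors from a large rectangle (see also Sherstov 2012; Vidick 2012). For the second, we combine ideas from lopsided disjointness (Pătraşcu 2011) with the approach of Woodruff and Zhang (2014) to sums of disjointness instances. Sawettamalya and Yu (2026) prove a general composition theorem of the latter kind, which bounds the two parties' combined information cost.

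Section 2 describes the model and the tools we quote. Section 3 states and proves the results, and Section 4 discusses what remains open.

## 2 The Model and Preliminaries

### 2.1 Communication Complexity

We work in the two-party model of Yao (1979), and only Alice has to produce an output. In an **$(s,t)$-protocol**, Bob always sends at most $s$ bits and Alice at most $t$ bits, over any number of rounds. Randomized protocols have public coins. Unless stated otherwise, they succeed with probability at least $2/3$ on every input. Logarithms are to base 2, and implied constants in the formal statements are absolute.

Once the coins are fixed, the inputs producing a given transcript form a rectangle. If Bob's input is also fixed, at most $2^t$ transcripts are possible. If Alice's is fixed, at most $2^s$ are possible. In statements about mutual information, the transcript $\Pi$ includes the public coins.

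We need three known results. The first is Ball's (1989) bound on sections of the cube, combined with the fact that central sections are the largest.

**Lemma 2.1.** *The orthogonal projection of a uniform point of $[0,1]^N$ onto a $j$-dimensional subspace has density at most $2^{j/2}$.*

**Lemma 2.2** (Braverman, Garg, Pankratov and Weinstein 2016). *There are constants $\delta,c>0$ such that the following holds for all large $g$. Suppose a protocol on $g$-bit strings distinguishes Hamming distance at least $g/2+\sqrt g$ from Hamming distance at most $g/2-\sqrt g$, with error at most $\delta$. Then $I(U,V;\Pi)\ge cg$ for independent uniform inputs $U,V$.*

**Lemma 2.3** (after Bar-Yossef, Jayram, Kumar and Sivakumar 2004). *For any protocol, possibly with private coins, whose inputs $U,V$ are independent uniform bits,*
$$I(U,V;\Pi)=O\big(I(U;\Pi\mid V=0)+I(V;\Pi\mid U=0)\big).$$

*Proof.* Let $J$ be the sum on the right, let $P_{uv}$ be the law of $\Pi$ on input $(u,v)$, and put $\Delta(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Bar-Yossef et al. show that $\Delta(P_{00},P_{10})^2+\Delta(P_{00},P_{01})^2\le 2J$ and that $\Delta(P_{00},P_{11})=\Delta(P_{01},P_{10})$. Hence all pairwise squared distances are $O(J)$.

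Let $\bar P$ be the average of the four laws. Since $P_{uv}\le4\bar P$, we have
$$\mathrm{KL}(P_{uv}\|\bar P)\le(\log e)\,\chi^2(P_{uv}\|\bar P)\le 9(\log e)\,\Delta(P_{uv},\bar P)^2=O(J),$$
where the last step uses the convexity of $\Delta^2$. Averaging over $(u,v)$ proves the claim. ∎

### 2.2 Sponsored Search Auctions and Our Model

As in Evren (2023), bids are truthful, the bidders act as one party, and click-through rates are rescaled to integers. The website plays Alice and holds integers $2^m>a_1\ge\dots\ge a_n\ge0$. The bidders play Bob and hold integers $2^m>b_1\ge\dots\ge b_n\ge0$. The optimal surplus is $S=\langle a,b\rangle$. **Throughout, $m\ge1$ and $2^m\ge n$.** This includes the fine tick sizes for which the model was proposed.

In the **Optimal Social Surplus Estimation Problem (OSSE)**, the website must output a number $z$ with $|z-S|\le\varepsilon S$. We write $D(\varepsilon)$ and $R(\varepsilon)$ for its deterministic and randomized communication complexities. We write $s(\varepsilon,t)$ for the least $s$ such that it has a randomized $(s,t)$-protocol.

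Let $B(p)=b_1+\dots+b_p$ and $w_p=a_p-a_{p+1}\ge0$, where $a_{n+1}=0$. Summation by parts gives
$$S=\sum_{p=1}^n w_pB(p).\tag{2.1}$$

## 3 Main Results and Their Proofs

A single function describes all of our bounds for OSSE. For real $k>0$, define
$$\Phi(k)=\frac{1}{\log(2+1/k)}\,\log\binom{n+\min\{2^m,\lceil k\rceil\}}{n}.$$

**Theorem 3.1** (Formal Version). *Let $2^m\ge n$ and $0<\varepsilon\le1/2$.*

*(a) The deterministic complexity is*
$$D(\varepsilon)=\Theta\big(\log 2m+\Phi(\varepsilon^{-1/2})\big),$$
*and one message from the bidders suffices.*

*(b) For every integer $t\ge0$,*
$$t+s(\varepsilon,t)=\Theta\Big(t+\log 2m+\Phi\big(\varepsilon^{-1/2}(t+1)^{-1/4}\big)\Big),$$
*and three messages suffice.*

Sending the sorted bids costs about $\log\binom{2^m+n-1}{n}$ bits. Part (a) says that, apart from the term $\log 2m$, approximation caps the number of ticks in this formula at $\varepsilon^{-1/2}$. Part (b) determines $s(\varepsilon,t)$ whenever $s(\varepsilon,t)\ge t$. Optimizing over $t$ gives the total randomized cost.

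**Corollary 3.2.** *Let $2^m\ge n$, $0<\varepsilon\le1/2$ and $\nu=\log 2n$. Then $R(\varepsilon)=\Theta(\log 2m+T)$, where*
$$T=\begin{cases}\nu/\log(2+\varepsilon^2\nu)&\text{if }\varepsilon\ge\nu^{-1/2},\\[2pt] \varepsilon^{-2/5}\log^{4/5}(2n\varepsilon^{2/5})&\text{if }n^{-5/2}\le\varepsilon<\nu^{-1/2},\\[2pt] n\log\big(2\min\{2^m/n,\ \varepsilon^{-1/2}n^{-5/4}\}\big)&\text{if }\varepsilon<n^{-5/2}.\end{cases}$$

**Corollary 3.3.** *Suppose Alice and Bob hold the laws of independent random variables $\xi,\zeta\in[0,1)$. Let $s$ be the least number for which a randomized $(s,t)$-protocol estimates $\mathbb E|\xi-\zeta|$ to additive error $\varepsilon\le1/4$. Then*
$$t+s=\Theta\big(t+\varepsilon^{-1/2}(t+1)^{-1/4}\big).$$

We will often use the standard estimate
$$\log\binom{n+\lceil k\rceil}{n}=\Theta\Big(\min\{n,k\}\log\frac{2\max\{n,k\}}{\min\{n,k\}}\Big)\qquad(k\ge1).\tag{3.1}$$
The function $\Phi$ is non-decreasing, and (3.1) shows that $\Phi(2k)=O(\Phi(k))$.

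The proof has three parts. We first prove lower bounds for two auxiliary problems about unsorted vectors. We then reduce both to OSSE by hiding an arbitrary vector in the prefix sums of a sorted list. Finally, we give matching protocols.

### 3.1 The Averaging Problem (AP)

Given $N\ge1$ and $t\ge0$, put $u=\min\{N,64(t+1)\}$. In the **Averaging Problem (AP)**, Alice receives a vector $X\in[0,1]^N$ supported on a uniformly random set of $u$ coordinates, with independent uniform entries on that set. Bob independently receives a uniform $Y\in[0,1]^N$. Alice must estimate $\langle X,Y\rangle$.

**Lemma 3.4.** *Suppose an $(s,t)$-protocol for AP has error at most $\eta\sqrt u$ with probability at least $1/2$ over the inputs and coins. Then*
$$\log(1/\eta)\le C\big(1+(s+t)/N\big)$$
*for an absolute constant $C$.*

*Proof.* We find many well-separated inputs of Alice in one large rectangle, and show that they impose too many constraints on $Y$.

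*Step 1: a large rectangle.* Fix the coins so that the success probability remains at least $1/2$. Each input of Bob meets at most $2^t$ transcript rectangles $\mathcal A\times\mathcal B$. Therefore the rectangles with $\Pr[X\in\mathcal A]<2^{-t-3}$ have total probability at most $1/8$. Symmetrically, so do those with $\Pr[Y\in\mathcal B]<2^{-s-3}$. Some remaining rectangle has conditional success probability at least $1/4$.

On this rectangle, Alice's output is a function $z(x)$ of her input. Let $\mathcal A'$ consist of those $x\in\mathcal A$ for which
$$\Pr\big[\,|\langle x,Y\rangle-z(x)|\le\eta\sqrt u\ \big|\ Y\in\mathcal B\,\big]\ge1/8.$$
Then $\Pr[X\in\mathcal A'\mid X\in\mathcal A]\ge1/8$, so $\Pr[X\in\mathcal A']\ge2^{-t-6}$.

*Step 2: $X$ is rarely close to a subspace.* Put $\gamma=\frac16 2^{-8(t+8)/u}$. We claim that every subspace $V$ of dimension at most $N/2$ satisfies
$$\Pr\big[\operatorname{dist}(X,V)<\gamma\sqrt u/8\big]\le2^{-t-7}.\tag{3.2}$$
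Let $P$ be the orthogonal projection onto $V^\perp$, and let $P'$ be its principal submatrix on the support of $X$. The diagonal entries of $P$ lie in $[0,1]$ and have mean at least $1/2$. If $u=N$, then $\operatorname{tr}P'\ge u/4$ always. Otherwise, Hoeffding's (1963) inequality for sampling without replacement gives
$$\Pr[\operatorname{tr}P'<u/4]\le e^{-u/8}\le2^{-t-8}.$$

Fix a support with $\operatorname{tr}P'\ge u/4$. The eigenvalues of $P'$ lie in $[0,1]$, so $j\ge u/8$ of them are at least $1/8$. Let $X'$ be the projection of $X$ onto the span of the corresponding eigenvectors. Since $\operatorname{dist}(X,V)^2\ge\|X'\|^2/8$, the event in (3.2) implies $\|X'\|<\gamma\sqrt j$. A $j$-dimensional ball of this radius has volume at most $(\sqrt{2\pi e}\,\gamma)^j$. By Lemma 2.1, its probability is at most $(6\gamma)^j\le2^{-t-8}$. This proves (3.2).

*Step 3: too many constraints.* By (3.2), we can successively choose $x_1,\dots,x_r\in\mathcal A'$, with $r=\lceil N/2\rceil$, each at distance at least $\gamma\sqrt u/8$ from the span of its predecessors. Given $Y\in\mathcal B$, at least $r/8$ of the constraints
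$$|\langle x_i,Y\rangle-z(x_i)|\le\eta\sqrt u$$
hold in expectation. So at least $r'=\lceil r/16\rceil$ hold with conditional probability at least $1/16$, and hence with unconditional probability at least $2^{-s-7}$.

Any fixed $r'$ constraints confine the projection of $Y$ onto the span of their vectors to a parallelepiped. By Gram–Schmidt, its volume is at most $(16\eta/\gamma)^{r'}$. Lemma 2.1 and a union bound give
$$2^{-s-7}\le2^r(23\eta/\gamma)^{r'}.$$
Since $r'\ge N/32$ and $r\le N$,
$$\log\frac1\eta\le\frac{32(s+7+N)}N+\log138+\frac{8(t+8)}u.$$
The last term is at most $1$ unless $u=N$, and the lemma follows in either case. ∎

### 3.2 The Counting Problem (CP)

Fix a sufficiently large constant $g_0$. For $0<\varepsilon\le1/2$, let $g=\lfloor(6\varepsilon)^{-2}\rfloor$ if this number is at least $g_0$, and let $g=1$ otherwise. In both cases $g=\Theta(\varepsilon^{-2})$.

In the **Counting Problem (CP)**, there are $u\ge3g$ groups of $d\ge2$ coordinates. Alice holds $x\in\{0,1\}^{ud}$ with exactly one $1$ in each group, and Bob holds $y\in\{0,1\}^{ud}$. Alice must estimate $\langle x,y\rangle$ with error at most $\varepsilon(\langle x,y\rangle+g/4)$.

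**Lemma 3.5.** *Every randomized $(s,t)$-protocol for CP satisfies $t+s/d\ge c_1u$ for an absolute constant $c_1>0$.*

*Proof.* By taking the median of a constant number of runs, we may assume that the error probability is at most $\min\{\delta,1/3\}$, with $\delta$ as in Lemma 2.2.

*The input distribution.* Generate the groups independently. For group $i$, choose a uniform ordered pair $(p_i,p_i')$ of distinct positions. Independently choose a type $M_i$, which is $\mathsf{both}$ with probability $\rho=g/u$, and is $\mathsf{Alice}$ or $\mathsf{Bob}$ with probability $(1-\rho)/2\ge1/3$ each.

Let $U_i,V_i$ be independent uniform bits, except that $V_i=0$ for type $\mathsf{Alice}$ and $U_i=0$ for type $\mathsf{Bob}$. Alice's block $X_i$ has its $1$ at $p_i$ if $U_i=1$, and at $p_i'$ otherwise. Bob's block $Y_i$ has $V_i$ at $p_i$, has $0$ at $p_i'$, and has independent uniform bits elsewhere.

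Let $\Lambda$ record all types and pairs. Let $U,V$ be the strings of bits $U_i,V_i$ in the groups of type $\mathsf{both}$. Then $\langle X,Y\rangle=\langle U,V\rangle$. Given $\Lambda$, all the blocks $X_i,Y_i$ are mutually independent. We bound $J=I(U,V;\Pi\mid\Lambda)$ from both sides.

*Lower bound on $J$.* The length $g'$ of $U$ is binomial with integer mean $g$, so $g$ is a median (Kaas and Buhrman 1980). Together with Markov's inequality, this gives $\Pr[g\le g'\le4g]\ge1/4$. Fix such a $\Lambda$. The parties can privately sample everything other than $U,V$, so we have a protocol with inputs $U,V$.

If $g\ge g_0$, its estimate of $\langle U,V\rangle$ has error at most $\frac54\varepsilon g'\le\frac5{12}\sqrt{g'}$. Once Bob sends $\|V\|_1$, Alice knows the Hamming distance to within $\frac56\sqrt{g'}$ and can announce the answer to the problem in Lemma 2.2. These messages add $O(\log g')$ bits. The original transcript therefore reveals at least $cg'-O(\log g')=\Omega(g)$ bits.

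If $g=1$, then $U=(1,0,\dots,0)$ with probability at least $1/16$. On this event, a correct estimate is at most $1/8$ or at least $3/8$, according to the first bit of $V$. Fano's inequality shows that the transcript reveals $\Omega(1)$ bits. In both cases $J=\Omega(g)$.

*Upper bound on $J$.* Put
$$\alpha_i=I(X_i;\Pi\mid\Lambda,X_{<i},Y_{<i}),\qquad\beta_i=I(Y_i;\Pi\mid\Lambda,X_{<i},Y_{<i}).$$
Independence of the blocks and the chain rule give $\sum_i\alpha_i\le I(X;\Pi\mid\Lambda,Y)\le t$. Likewise $\sum_i\beta_i\le s$.

Let $\Gamma_i$ consist of $X_{<i}$, $Y_{<i}$ and all of $\Lambda$ except $M_i$. It is independent of $M_i$. Using the chain rule and independence again,
$$J\le\rho\sum_i I(U_i,V_i;\Pi\mid\Gamma_i,M_i=\mathsf{both}).$$
Given $\Gamma_i$, the parties can complete their inputs privately from $U_i$ and $V_i$, in a way that does not depend on $M_i$. By Lemma 2.3, the $i$th summand is at most a constant times
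$$I(U_i;\Pi\mid\Gamma_i,M_i=\mathsf{Alice})+I(V_i;\Pi\mid\Gamma_i,M_i=\mathsf{Bob}).$$

The first term is at most $3\alpha_i$. For the second, condition on $M_i=\mathsf{Bob}$ and on all of $\Gamma_i$ except $p_i$. Now $X_i$ is fixed, and the $d-1$ entries of $Y_i$ outside $p_i'$ are independent uniform bits. The position $p_i$ selects one of them uniformly, independently of $(X,Y,\Pi)$. Information about independent bits is superadditive, so the second term is at most $3\beta_i/(d-1)$.

Thus $J=O(\rho(t+s/d))$. Comparing with $J=\Omega(g)=\Omega(\rho u)$ proves the lemma. ∎

### 3.3 Reductions from the Averaging and Counting Problems

**Reduction from AP to OSSE.** Let $q,L,Q$ be positive integers with
$$q4^L\le n,\qquad 2^{L+2}qQ<2^m,\tag{3.3}$$
and put $N=qL$. Cut an initial segment of $[n]$ into runs indexed by $(j,i)$, where $0\le j<L$ and $0\le i<q$, in lexicographic order. Run $(j,i)$ has length $2\cdot4^j$, and $p_{ji}$ denotes the last position in its first half.

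Let $x,y\in\{0,\dots,Q\}^N$. On run $(j,i)$, define
$$b^y_p=2^{L-j}\big(Q(4q-2i-1)\pm y_{ji}\big),$$
with the plus sign on the first half and the minus sign on the second. All later entries are zero. Also define
$$a^x_p=\sum_{(j,i):\,p\le p_{ji}}2^{L-j}x_{ji}.$$

The entries of $b^y$ on run $(j,i)$ lie in the interval $2^{L-j}Q\,[4q-2i-2,\,4q-2i]$. The lower endpoint of each such interval is the upper endpoint of the next. Hence both lists are non-increasing, and by (3.3) they are valid inputs.

The perturbation sums to zero on each run, so the prefix sum of $b^y-b^0$ at $p_{ji}$ is $2^{L+j}y_{ji}$. The prefix sum of $b^y$ there is at most $\sum_{j'\le j}8q^2Q2^{L+j'}\le16q^2Q2^{L+j}$. By (2.1),
$$\langle a^x,b^y\rangle=\langle a^x,b^0\rangle+4^L\langle x,y\rangle,\qquad\langle a^x,b^y\rangle\le16q^2Q4^L\|x\|_1.\tag{3.4}$$
Summing over the runs also gives
$$\|b^y-b^{y'}\|^2=2\cdot4^L\|y-y'\|^2,\qquad\|b^y\|^2\le32\cdot4^Lq^2Q^2N.\tag{3.5}$$

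**Lemma 3.6.** *There is a constant $K$ such that the following hold whenever $K\le n\le2^m$ and $K\le k\le2^m$.*

*(i) If $k\le\varepsilon^{-1/2}$, then $D(\varepsilon)=\Omega(\Phi(k))$.*

*(ii) If $k\le\varepsilon^{-1/2}(t+1)^{-1/4}$, then $t+s(\varepsilon,t)=\Omega(\Phi(k))$.*

*Proof.* Put $h=\min\{n,k\}$ and choose
$$q=\lfloor h/K\rfloor,\qquad L=1+\lfloor\log_4(n/h)\rfloor,\qquad Q=\lfloor k/(16q)\rfloor.$$
Then $q4^L\le4n/K$ and $2^{L+2}qQ\le\frac12k\sqrt{n/h}\le\frac12\max\{n,k\}$, so (3.3) holds. Moreover $Q\ge\lfloor Kk/(16h)\rfloor$. Taking $K$ large therefore makes $Q$ exceed any desired constant, and (3.1) gives $N\log Q=\Omega(\Phi(k))$. It suffices to prove a lower bound of $\Omega(N\log Q)$ in each case.

(i) Suppose that the inputs $(b,b)$ and $(b',b')$ have the same transcript, where $b=b^y$ and $b'=b^{y'}$. The website then gives the same output on $(b,b)$ and $(b,b')$, so
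$$\|b\|^2-\langle b,b'\rangle\le\varepsilon\big(\|b\|^2+\langle b,b'\rangle\big).$$
Adding the symmetric inequality yields $\|b-b'\|^2\le\varepsilon\|b+b'\|^2$. By (3.5),
$$\|y-y'\|^2\le64\varepsilon q^2Q^2N\le N.$$
The number of integer vectors of squared length at most $N$ is at most $e^N\big(\sum_{z\in\mathbb Z}e^{-z^2}\big)^N\le5^N$. There are consequently at least $((Q+1)/5)^N$ transcripts.

(ii) Given an instance $(X,Y)$ of AP, the parties round each entry of $QX$ and $QY$ to a neighboring integer, independently and without bias. Call the results $x$ and $y$. Given $X,Y$, the difference $\langle x,y\rangle/Q^2-\langle X,Y\rangle$ is a sum of $u$ independent centered terms, each of absolute value at most $2/Q$. By Chebyshev's inequality, its absolute value is at most $5\sqrt u/Q$ with probability at least $5/6$.

The parties now run the protocol for OSSE on $(a^x,b^y)$. Alice knows $\langle a^x,b^0\rangle$, and $\|x\|_1\le uQ$. By (3.4), with probability at least $2/3$ she obtains $\langle x,y\rangle/Q^2$ with error at most
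$$16\varepsilon q^2u\le128\,\varepsilon\sqrt{t+1}\,q^2\sqrt u\le128(q/k)^2\sqrt u\le\sqrt u/Q.$$
Lemma 3.4 applies with $\eta=6/Q$, and gives $t+s(\varepsilon,t)=\Omega(N\log Q)$ for large $Q$. ∎

**Reduction from CP to OSSE.** Let $H,N$ be positive integers, put $G=2H+2$, and suppose that $G^{2N+1}\le n$. Cut an initial segment of $[n]$ into runs of lengths $G^2,G^4,\dots,G^{2N}$, ending at positions $p_1,\dots,p_N$. For $x,y\in\{0,1\}^N$, put $v_0=0$ and $v_i=1+Hy_i$. We now define
$$b^y_p=G^{N-i}(Gv_i-v_{i-1})\ \text{ on run }i,\qquad a^x_p=\sum_{i:\,p\le p_i}G^{N-i}x_i,$$
with zeros after the last run.

Since $Gv_i-v_{i-1}\in[G/2,G^2/2]$, both lists are non-increasing. Their entries are smaller than $G^{N+1}\le2^m$. The prefix sum of $b^y$ at $p_i$ telescopes to $G^{N+i+1}v_i$, so
$$\langle a^x,b^y\rangle=G^{2N+1}\big(\|x\|_1+H\langle x,y\rangle\big).\tag{3.6}$$

**Lemma 3.7.** *Let $0<\varepsilon\le1/2$, and let $K$ be as in Lemma 3.6.*

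*(i) $1+D(\varepsilon)=\Omega(\log2n)$.*

*(ii) If $k=\varepsilon^{-1/2}(t+1)^{-1/4}\le K$, then $1+t+s(\varepsilon,t)=\Omega\big(\log2n/\log(2+1/k)\big)$.*

*Proof.* (i) We may assume that $n$ is large. Take $H=10$ and $N=10u$, with $u=\Theta(\log n)$ as large as the construction permits. Consider vectors with one $1$ in each of $u$ groups of ten coordinates. A random such vector has inner product greater than $u/5$ with a fixed one with probability at most $e^{-u/50}$. Greedy selection therefore gives at least $e^{u/50}$ vectors whose pairwise inner products are at most $u/5$.

For two different vectors $x,x'$ in this family, (3.6) gives $\langle a^x,b^x\rangle\ge\frac{11}3\langle a^x,b^{x'}\rangle$. No number estimates both values to relative error $1/2$. Hence the inputs $(a^x,b^x)$ have distinct transcripts.

(ii) We have $(t+1)/g=\Theta(k^{-4})=\Omega(1)$. Choose an integer $u=\Theta(t+1)$ with $u\ge3g$ and $c_1u\ge2t$. Let $H=\lceil4u/g\rceil$, so that $\log G=O(\log(2+1/k))$.

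If $G^{4u+1}>n$, then already $t+1=\Omega(\log2n/\log G)$. Otherwise, let $d\ge2$ be the largest integer with $G^{2ud+1}\le n$, and take $N=ud$. By (3.6), a protocol for OSSE estimates $\langle x,y\rangle$ with error at most $\varepsilon(\langle x,y\rangle+u/H)$. Since $u/H\le g/4$, it solves CP. Lemma 3.5 gives $s(\varepsilon,t)\ge c_1ud/2=\Omega(\log2n/\log G)$. ∎

The remaining lower bound needs only one bidder.

**Lemma 3.8.** *For $0<\varepsilon\le1/2$ and every $t$, we have $s(\varepsilon,t)=\Omega(\log2m+\log\min\{2^m,1/\varepsilon\})$.*

*Proof.* Take $a=(1,0,\dots,0)$ and $b=(v,0,\dots,0)$. Let $v$ be uniform on a set $\mathcal V$ for which the intervals $[(1-\varepsilon)v,(1+\varepsilon)v]$ are disjoint. For fixed coins there are at most $2^s$ outputs, so $2^s\ge\frac23|\mathcal V|$. Apply this first to zero together with the powers of four below $2^m$. Then apply it to the integers $0\le v<2^m$ with $v\le1/(2\varepsilon)$. ∎

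### 3.4 Matching Protocols

The bidders will first describe $B$ approximately, and the website will then sample the remaining error. Naming the sample points outright would cost an extra logarithmic factor, which the next lemma avoids.

In the **Lipschitz Mean Problem (LMP)**, Bob holds $1$-Lipschitz functions $r_1,\dots,r_N:[0,1)\to[0,2]$. Alice holds a distribution $\pi$ on pairs $(i,x)\in[N]\times[0,1)$. She must estimate $\mathbb E_\pi r_i(x)$.

**Lemma 3.9.** *For integers $\tau,\kappa\ge1$, LMP has a randomized protocol with error $O(\tau^{-1/2})$ in which Alice sends at most $10\tau\kappa$ bits and Bob replies with $O(\tau+N2^{-\kappa})$ bits.*

*Proof.* Put $r_i^{(-1)}=0$ and, for $\ell\ge0$,
$$r_i^{(\ell)}(x)=2^{-\ell}\Big\lfloor2^\ell\, r_i\big(2^{-\ell}\lfloor2^\ell x\rfloor\big)\Big\rfloor.$$
Then $|r-r^{(\ell)}|\le2^{1-\ell}$. The function $T_\ell=2^\ell(r^{(\ell)}-r^{(\ell-1)})$ takes integer values in $[-6,6]$ and depends only on $i$ and $\lfloor2^\ell x\rfloor$. We regard it as a table with $N2^\ell$ four-bit entries.

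Let $\lambda=\lfloor\log\tau\rfloor$. For each $0\le\ell\le\lambda$, Alice draws $\tau_\ell=2^{\lambda-\ell}$ fresh independent samples from $\pi$. The table $T_\ell$ is divided in a fixed way into $\tau_\ell2^{\kappa+2\ell}$ pages, each with at most $\lceil N2^{-\kappa-\ell}/\tau_\ell\rceil$ entries. Alice names a set of $\tau_\ell$ pages containing her samples. This takes at most $\tau_\ell(\kappa+2\ell+2)$ bits, because
$$\binom{\tau_\ell2^{\kappa+2\ell}}{\tau_\ell}\le\big(e\,2^{\kappa+2\ell}\big)^{\tau_\ell}.$$
Bob returns those pages, using at most $4(N2^{-\kappa-\ell}+\tau_\ell)$ bits. All levels are handled in parallel, and summing over $\ell$ gives the stated costs.

Alice multiplies the sample mean of $T_\ell$ by $2^{-\ell}$ and adds over the levels. Her estimate has bias at most $2^{1-\lambda}\le4/\tau$ and variance at most $\sum_\ell36\cdot4^{-\ell}/\tau_\ell\le144/\tau$. Chebyshev's inequality finishes the proof. ∎

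**Lemma 3.10.** *Let $k\ge1$ be an integer, and let $F:[0,1]\to[0,2]$ be concave, non-decreasing and $1$-Lipschitz.*

*(i) With $O(k)$ bits one can describe a function $\widetilde F$ and a partition of $[0,1)$ into at most $2k$ intervals, called cells, such that $k^2(F-\widetilde F)$ takes values in $[0,2]$ and is $1/|I|$-Lipschitz on each cell $I$.*

*(ii) For an integer $1\le\ell\le k$, the numbers $\lfloor k^2F(i/\ell)\rfloor$, $0\le i<\ell$, can be described with $O(\ell\log(2k/\ell))$ bits.*

*Proof.* (i) Let $F'$ be the right derivative. Put $\sigma_i=\lfloor kF'(i/k)\rfloor$ for $0\le i<k$, and $\sigma_k=0$. This is a non-increasing sequence in $\{0,\dots,k\}$, so $2k$ bits describe it. Split $[i/k,(i+1)/k)$ into $d_i=\sigma_i-\sigma_{i+1}+1$ equal cells. There are at most $2k$ cells in all, and on such a cell $I$,
$$0\le F'-\frac{\sigma_{i+1}}k\le\frac{d_i}k=\frac1{k^2|I|}.$$

Let $x_I$ be the left endpoint of $I$. Put $z_I=\lfloor k^2F(x_I)\rfloor$, and define
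$$\widetilde F(x)=z_I/k^2+(x-x_I)\sigma_{i+1}/k\qquad(x\in I).$$
The bound on $F'$ gives the required properties. The first $z_I$ costs $O(\log2k)$ bits. Each later one costs two bits, since the preceding cell confines $k^2F(x_I)$ to a known interval of length $2$.

(ii) The integers $\lfloor k^2(F((i+1)/\ell)-F(i/\ell))\rfloor$ are non-increasing and lie in $[0,k^2/\ell]$. The number of such sequences is at most
$$\binom{\lfloor k^2/\ell\rfloor+\ell}{\ell}\le\big(e(1+k^2/\ell^2)\big)^\ell.$$
Given this sequence, each required number follows from the previous one and one more bit. The first costs $O(\log2k)$ bits, and $\log2k\le\ell\log(2k/\ell)$. ∎

We apply this lemma at each scale. The bidders use one bit to report whether $b=0$. If either list is zero, the website outputs zero, so assume that neither is. Extend $B$ by linear interpolation, with $B(0)=0$ and $B$ constant after $n$. For $0\le j\le\log n$, put
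$$e_j=\lceil\log B(2^j)\rceil,\qquad F_j(x)=2^{-e_j}B\big(2^j(1+x)\big)\quad(0\le x\le1).$$
We have $0\le e_0\le m$. Since $B$ is concave and non-decreasing, $e_{j+1}-e_j\in\{0,1\}$, and each $F_j$ satisfies the hypotheses of Lemma 3.10. Also $F_j>1/2$.

Write each $p\in[n]$ as $2^{j(p)}(1+x(p))$ with $x(p)\in[0,1)$. By (2.1),
$$S=\sum_pw_p2^{e_{j(p)}}F_{j(p)}(x(p)),\qquad W:=\sum_pw_p2^{e_{j(p)}}\le2S.\tag{3.7}$$

**Lemma 3.11.** *For every integer $k\ge1$, the bidders can send one deterministic message of $O(\log2m+\log\binom{n+k}n)$ bits, after which*
$$S=S_0+k^{-2}W\,\mathbb E_\pi r.$$
*Here the website knows $S_0$, $W$ and $\pi$, the bidders know $r$, and $(\pi,r)$ is an instance of LMP with $N=O(\log\binom{n+k}n)$.*

*Proof.* The bidders send all the $e_j$, using $O(\log2m+\log2n)$ bits. For $2^j>k$, they describe $F_j$ by Lemma 3.10(i). Each cell, rescaled to $[0,1)$, then carries a $1$-Lipschitz residual $k^2(F_j-\widetilde F_j)$. For $2^j\le k$, they use Lemma 3.10(ii) with $\ell=2^j$. Each point $i/\ell$ then gets a cell of its own, whose constant residual is the fractional part of $k^2F_j(i/\ell)$.

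Let $S_0$ be the result of substituting the transmitted approximations into (3.7). Let $\pi$ give mass $w_p2^{e_{j(p)}}/W$ to the location of $p$ in its cell. This gives the identity.

With $h=\min\{n,k\}$, the scales $2^j\le k$ cost
$$O\Big(\sum_{2^j\le h}2^j\log(2k/2^j)\Big)=O\big(h\log(2k/h)\big)$$
bits. The other scales occur only if $k<n$, and cost $O(k\log(2n/k))$ bits. The number of cells obeys the same bounds. Now use (3.1). ∎

*Proof of Theorem 3.1.* Put $k=\varepsilon^{-1/2}$ in part (a), and $k=\varepsilon^{-1/2}(t+1)^{-1/4}$ in part (b).

*Lower bounds.* Lemma 3.8 supplies the term $\log2m\ge1$ in both parts. Let $\bar k=\min\{k,2^m\}$, and note that $\Phi(\bar k)=\Theta(\Phi(k))$. There are three cases.

- If $n<K$, then $\Phi(\bar k)=O(1+\log\lceil\bar k\rceil)$. Lemma 3.8 suffices because $k\le1/\varepsilon$.
- If $n\ge K$ and $\bar k\ge K$, apply Lemma 3.6 to $\bar k$.
- If $n\ge K>\bar k$, then $k=\bar k$ because $2^m\ge n$. Here $\Phi(k)=O(\log2n/\log(2+1/k))$, and Lemma 3.7 applies.

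*Upper bounds.* If $k\ge2^m$, the bidders send the index of their list among all $\binom{2^m+n-1}n$ sorted lists. Otherwise, let $c_0>0$ be a small constant.

Suppose first that $k\ge c_0$, which always holds in part (a). Apply Lemma 3.11 with $k'=\lceil Ck\rceil$ for a large constant $C$. In part (a), and in part (b) when $t<10$, the website outputs $S_0$. Its error is at most $4S/k'^2\le\varepsilon S$. When $t\ge10$, the parties continue with Lemma 3.9, using $\kappa=1$ and $\tau=\lfloor t/10\rfloor$. The error is then
$$O\big(Sk'^{-2}(t+1)^{-1/2}\big)=O(\varepsilon S/C^2)\le\varepsilon S.$$
In both cases (3.1) gives the claimed cost.

Now suppose that $k<c_0$. Put $\kappa=\lfloor\frac12\log(1/k)\rfloor$ and $\tau=\lfloor t/(10\kappa)\rfloor$. Both are positive for small $c_0$, since $t+1\ge k^{-4}$. The bidders send only the numbers $f_i=\lceil e_{i\kappa}/\kappa\rceil$ for $0\le i\le(\log n)/\kappa$. Consecutive differences lie in $\{0,1\}$, so this costs $O(\log2m+(\log2n)/\kappa)$ bits.

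Both parties can compute $\hat e_j=\kappa(1+f_{\lfloor j/\kappa\rfloor})$, which satisfies $e_j\le\hat e_j\le e_j+2\kappa$. The functions $r_j=2^{e_j-\hat e_j}F_j$ are a valid input for LMP with $N\le\log2n$. By (3.7), we have $S=\widehat W\,\mathbb E_\pi r$, where
$$\widehat W=\sum_pw_p2^{\hat e_{j(p)}}\le2\cdot4^\kappa S\le2S/k$$
and $\pi$ gives mass $w_p2^{\hat e_{j(p)}}/\widehat W$ to $(j(p),x(p))$. Lemma 3.9 yields error
$$O\Big(\frac Sk\sqrt{\frac\kappa{t+1}}\Big)=O(k\sqrt\kappa)\,\varepsilon S,$$
which is at most $\varepsilon S$ for small $c_0$. The website sends at most $t$ bits. The bidders send $O(t+\log2m+(\log2n)/\kappa)=O(t+\log2m+\Phi(k))$ bits. ∎

*Proof of Corollary 3.2.* Up to a factor of two, $R(\varepsilon)=\min_t(t+s(\varepsilon,t))$. The $\Phi$-term in Theorem 3.1(b) is non-increasing in $t$. It therefore suffices to check that $\Phi(k)=\Theta(T)$ for $k=\varepsilon^{-1/2}(\lceil T\rceil+1)^{-1/4}$.

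In the first range, put $z=\varepsilon^2\nu\ge1$. Then $k^{-4}=\Theta(z/\log(2+z))$. Thus $k=O(1)$ and $\log(2+1/k)=\Theta(\log(2+z))$, as required.

In the second range, put $v=\varepsilon^{-2/5}$ and $\lambda=\log(2n/v)$. Then $k=\Theta(v\lambda^{-1/5})$, and $1\le v\lambda^{-1/5}\le n$. By (3.1), $\Phi(k)=\Theta(v\lambda^{4/5})$.

In the third range, write $T=n\log2z$, where $z\ge1$. Up to constant factors, $\min\{2^m,k\}/n$ lies between $z/\log^{1/4}(2z)$ and $z$. By (3.1), $\Phi(k)=\Theta(n\log2z)$. ∎

*Proof of Corollary 3.3.* Put $k=\varepsilon^{-1/2}(t+1)^{-1/4}$. We use the identity
$$\mathbb E|\xi-\zeta|=\mathbb E\xi+\mathbb E\zeta-2\,\mathbb E\min\{\xi,\zeta\}.$$

For the upper bound, Bob describes $F(x)=\mathbb E\min\{x,\zeta\}$ by Lemma 3.10(i), with parameter $\lceil Ck\rceil$. If $t\ge10$, the parties apply Lemma 3.9 to the residual, with $\kappa=1$, $\tau=\lfloor t/10\rfloor$, and $\pi$ induced by $\xi$. In either case Alice obtains $\mathbb EF(\xi)$ with error $O(\varepsilon/C^2)$, and the cost is $O(1+t+k)$. Bob also sends $\mathbb E\zeta$ to accuracy $\varepsilon/2$. The extra $O(\log(1/\varepsilon))$ bits are negligible, because $(t+1)k^4=\varepsilon^{-2}$ implies $t+k\ge\frac12\varepsilon^{-2/5}$.

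For the lower bound, Bob must send at least one bit, so we may assume that $k$ is large. Use the reduction from AP with $L=1$, a large constant $Q$, $q=\lfloor k/(16Q)\rfloor$ and $n=4q$. Let $\xi,\zeta$ be supported on multiples of $1/n$, with
$$\Pr[\xi\ge p/n]=\frac{a_p^x}{2uQ},\qquad\Pr[\zeta\ge p/n]=\frac{b_p^y}{8qQ}\qquad(1\le p\le n).$$
Then $\mathbb E\min\{\xi,\zeta\}=\langle a^x,b^y\rangle/(64q^2uQ^2)$, and $\mathbb E\zeta$ does not depend on $y$. By (3.4), Alice obtains $\langle x,y\rangle/Q^2$ with error at most $8\varepsilon q^2u$. The proof of Lemma 3.6(ii) now gives $s+t=\Omega(q)=\Omega(k)$. ∎

## 4 Discussion

We have determined the cost of estimating the optimal surplus at every relative accuracy $\varepsilon\le1/2$, provided that there are at least as many ticks as slots. The protocols explain the two rates in the answer. The bidders' prefix sums are concave, so $k$ bits per scale describe them to relative accuracy $k^{-2}$. The surplus is a non-negative combination of these sums, so $t$ bits of feedback let the website average the remaining error down by a further factor of $\sqrt t$. The lower bounds show that more than three messages improve the total cost by at most a constant factor.

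Two ranges are not settled here. Our reductions use $2^m\ge n$, and we do not treat coarser tick sizes. Theorem 3.1(b) also does not determine the bidders' cost separately when the website sends much more than they do.

It would also be interesting to split the bidders among several agencies that cannot talk to each other for free. No party would then know $B$, and feedback would have to help merge the agencies' lists as well as average out their errors.
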